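\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\head}[1]{\par\bigskip\noindent\underline{#1}\par\nopagebreak\bigskip}

\begin{document}
\title{The nearest convex set to a non-convex Lorentz ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $0<p<1$ and $r\geq0$, and scale the Lorentz ball $\{x\in\R^n:\sum i^{-r}x_{[i]}^p\leq R\}$ to have a fixed Gaussian measure. We find the limit, as $n\to\infty$, of its distance in Gaussian measure to the family of all convex sets, together with an asymptotically nearest convex set. The limit is positive exactly when $r\leq1/2$, whereas convex subsets of non-vanishing measure exist exactly when $r>1$. The main tool holds for products of log-concave measures on the line, under a Lindeberg condition. It reduces the approximation of a sub-level set of $\sum h_i(x_i)$ by convex sets to least squares approximation of each $h_i$ by convex functions.
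\end{abstract}

\section{Introduction}

\head{Where we start}

Let $(x_{[i]})_1^n$ list $|x_1|,\ldots,|x_n|$ from largest to smallest, let $0<p<1$ and $r\geq0$, and set
\begin{equation}\label{f}
f(x)=\sum_{i=1}^n i^{-r}x_{[i]}^p .
\end{equation}
The sub-level sets of $f$ are non-convex Lorentz balls. Fresen \cite{Fr} estimates their standard Gaussian measure $\gamma_n$ by placing convex bodies inside them, and allows constant factors in the radius. (His parameters $2r$ and $2(p-1)$ are our $r$ and $p$.) In high dimension a constant dilation can take the measure of such a ball from nearly $0$ to nearly $1$, so estimates of this kind do not tell us whether the ball itself resembles a convex set.

\head{The question}

How far is a non-convex Lorentz ball from being convex, and which convex set is nearest to it? For a probability measure $\mu$ with a density on $\R^n$ and a Borel set $E$, write
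\[
d_\mu(E)=\inf\{\mu(E\triangle K):K\subseteq\R^n\text{ convex}\}.
\]
No symmetry is imposed on $K$. We fix $\alpha\in(0,1)$ and study $E_n=\{f\leq R_n\}$, with $R_n$ chosen so that $\gamma_n(E_n)=\alpha$.

\head{The answer}

Theorem \ref{lorentz} shows that for fixed $p,r,\alpha$ there are three regimes as $n\to\infty$.
\begin{center}
\begin{tabular}{c|c|c}
 & $\lim d_{\gamma_n}(E_n)$ & $\lim\,\sup\{\gamma_n(K):K\subseteq E_n\text{ convex}\}$\\ \hline
$0\leq r\leq1/2$ & positive & $0$\\
$1/2<r\leq1$ & $0$ & $0$\\
$r>1$ & $0$ & $\alpha$
\end{tabular}
\end{center}
In the first regime we give a formula for the limit, and show that the nearest convex set is asymptotically unique and is an Orlicz ball. For the $\ell_p^n$ ball ($r=0$) it is a cross-polytope, and for $\alpha=1/2$ the limit is then
\[
\frac1\pi\arccos\operatorname{Corr}\left(|Z|^p,|Z|\right),\qquad Z\sim N(0,1).
\]
For $1/2<r<1$ the ball differs from a convex body by a set of vanishing measure, and yet all of its convex subsets have exponentially small measure.

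The difficulty in the first regime is to rule out every competing convex set. This is done by Theorem \ref{general}, which is not specific to Lorentz balls or to Gaussian measure. Let $X$ have independent log-concave coordinates, and split a sum $\sum h_i(X_i)$ of mean $0$ and variance $1$ as $A+B$, where $A$ is obtained by projecting each $h_i$ in $L_2$ onto the cone of convex functions. Under a Lindeberg condition on the terms of $A$ and $B$, uniformly over convex $K$ and $t\in\R$,
\begin{equation}\label{informal}
\PP\{X\in K,\ A+B\leq t\}\leq\PP\{X\in K,\ A+\sigma Z\leq t\}+o(1),
\end{equation}
where $\sigma^2=\E B^2$ and $Z$ is independent of $X$. So a convex set can do no better than if $B$ were independent noise, and the best convex sets are the sub-level sets of $A$.

\head{Relationship to earlier work}

The solution of Talagrand's convexity problem by Hua, Song and Tudose \cite{HST} places a convex body of Gaussian measure at least $1/2$ inside $4(E+E+E)$ whenever $E$ is closed and $\gamma_n(E)>5/6$. For Lorentz balls this again costs a constant dilation. Johnston and McSwiggen \cite[Theorem 2.14]{JM} show that convex sets whose $\nu^{\otimes n}$-measure is bounded below contain, for large $n$, points with empirical distribution close to any given law dominated by $\nu$ in convex order. For $r<1$ the zeros in the last column of our table can be deduced from this, and our proof of them rests on the same averaging phenomenon. Their theorem works at the scale of the law of large numbers, while (\ref{informal}) concerns the central limit scale.

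The quantity $d_{\gamma_n}$ is the distance used in Gaussian convexity testing \cite{CFSS,CDNSW}. The closest result we know is that of Chen, De, Nadimpalli, Servedio and Waingarten \cite[Section 6.2.1]{CDNSW}, who bound it below by a positive constant for certain sub-level sets of indefinite quadratic forms. Remark \ref{quadrics} gives the exact limit for indefinite quadratic forms with no dominant eigenvalue. We know of no earlier result of the form (\ref{informal}).

\head{More on the method}

De, Nadimpalli and Servedio \cite[Proposition 10]{DNS} use log-concavity of marginals to show that $\int_K(1-x_i^2)\,d\gamma_n\geq0$ for symmetric convex $K$. Lemma \ref{polar} takes this idea further. The marginals of any convex set are concave up to errors whose sum is bounded independently of $n$, so no convex set has an appreciable negative correlation with $B$. We apply this on many blocks of coordinates and combine the results by Stein's method \cite{CGS}. A one-sided estimate suffices because the relevant solution of the Stein equation has constant sign. Two further ingredients are classical: the sign change argument in Lemma \ref{projection}, as in \cite{KN}, and the approximation of a combination of order statistics by an i.i.d.\ sum in Lemma \ref{linear}, as in \cite{Sti}.

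\section{Notation and standard facts}

We write $C,c$ for positive constants that can change from line to line. They are universal in Lemmas \ref{concave} and \ref{polar} and in Theorem \ref{general}. Elsewhere they may depend on $p,r,\alpha$, but not on $n$. The Euclidean norm is $|\cdot|$, the $L_2$ norm of a random variable is $\|\cdot\|_2$, and $\sd$ is standard deviation. Convex sets are taken to be closed, which does not affect their measure.

$Z$ is a standard normal variable independent of everything else, $\Phi$ is its distribution function, and $T(s)=\PP\{|Z|>s\}$. The usual bounds on the Mills ratio read
\begin{equation}\label{hazard}
s\leq-T'(s)/T(s)\leq s+1,\qquad s\geq0.
\end{equation}
By Pr\'ekopa's theorem \cite{Pre}, marginals of log-concave functions are log-concave. In particular a log-concave density on $\R$ has log-concave tails. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} implies that for a permutation invariant function $G$ and i.i.d.\ $X_1,\ldots,X_n$,
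\begin{equation}\label{ES}
\Var G(X)\leq n\,\E\left(G(X)-G(0,X_2,\ldots,X_n)\right)^2.
\end{equation}

Let $\nu$ be a probability measure on $\R$ with a log-concave density, and let $I$ be the interior of its support. The convex functions $I\to\R$ in $L_2(\nu)$ form a closed convex cone $\mathcal C$. The \emph{convex part} of $h\in L_2(\nu)$ is the nearest element $\phi$ of $\mathcal C$, and its \emph{residual} is $\psi=h-\phi$. As for any closed convex cone in a Hilbert space, this decomposition is characterized by
\begin{equation}\label{cone}
\phi\in\mathcal C,\qquad\int\phi\psi\,d\nu=0,\qquad\int v\psi\,d\nu\leq0\quad\text{for all }v\in\mathcal C.
\end{equation}
Since $\pm1\in\mathcal C$, residuals have mean zero.

\section{Lemmas}

A log-concave function that is close to a constant is quadratically close to a concave function.

\begin{lemma}\label{concave}
Let $\nu$ be a probability measure on $\R$ with a log-concave density. Let $u:\R\to[0,\infty)$ be bounded and log-concave with $\int u\,d\nu=1$, and put $\eta=\int(u-1)^2d\nu$. There is a concave $g:\R\to\R$ such that
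\[
\int\left(|u-g|+|u-g|^2\right)d\nu\leq C\eta.
\]
\end{lemma}

\begin{proof}
If $\eta=0$ or $\eta\geq1/100$, take $g=1$. Otherwise, since $\nu\{|u-1|>1/2\}\leq4\eta$, there are points $a<b$ with
\[
20\eta<\nu(a,\infty)<25\eta,\qquad5\eta<\nu(b,\infty)<10\eta,\qquad u(a),u(b)\in[1/2,3/2].
\]
Choose $b'<a'$ in the same way in the left tail. Then $a'<a$, and $u\geq1/2$ on $[b',b]$ by log-concavity. Set $g=1+\ln u$ on $[a',a]$. On $[a,\infty)$ let $g$ be the affine function that agrees with $1+\ln u$ at $a$ and $b$, and similarly on $(-\infty,a']$. As $\ln u$ is concave on $[b',b]$, $g$ is concave on $\R$.

For $u\geq1/2$ we have $0\leq u-1-\ln u\leq\min\{|u-1|,(u-1)^2\}$, so $[a',a]$ contributes at most $2\eta$. For $x>a$ put $z(x)=(x-a)/(b-a)$, so that $|g-1|\leq C(1+z)$. The tail of $\nu$ is log-concave and $\nu(b,\infty)\leq\nu(a,\infty)/2$, so $\nu\{z>s\}\leq25\eta\,2^{-s}$ for $s\geq1$. Therefore
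\[
\int_a^\infty\left(|g-1|+|g-1|^2\right)d\nu\leq C\eta.
\]
By Cauchy--Schwarz, $\int_a^\infty(|u-1|+|u-1|^2)\,d\nu\leq6\eta$. So $(a,\infty)$ contributes at most $C\eta$, and the same holds for $(-\infty,a')$.
\end{proof}

\begin{lemma}\label{polar}
Let $X$ have independent coordinates whose laws $\mu_1,\ldots,\mu_n$ have log-concave densities. Let $\psi_i\in L_2(\mu_i)$ be residuals, and suppose that $\sum_i\int_{\{|\psi_i|>\eps\}}\psi_i^2\,d\mu_i\leq\eps^2$ for some $\eps>0$. Then for every convex $K\subseteq\R^n$,
\[
\E\Big(1_K(X)\sum_{i=1}^n\psi_i(X_i)\Big)\geq-C\eps.
\]
\end{lemma}

\begin{proof}
We may assume that $v=\PP\{X\in K\}>0$. By Pr\'ekopa's theorem, $u_i(s)=v^{-1}\PP\{X\in K\mid X_i=s\}$ is log-concave. The variables $u_i(X_i)-1$ are the projections of $v^{-1}1_K(X)$ onto mutually orthogonal subspaces of $L_2$, so $\eta_i=\int(u_i-1)^2d\mu_i$ satisfy $\sum\eta_i\leq1/v$. Let $g_i$ be given by Lemma \ref{concave}. By (\ref{cone}), $\int\psi_ig_i\,d\mu_i\geq0$, so the expectation in question is
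\[
v\sum_i\int\psi_iu_i\,d\mu_i\geq-v\sum_i\int|\psi_i|\,|u_i-g_i|\,d\mu_i.
\]
Split each integral according to whether $|\psi_i|\leq\eps$, and use Cauchy--Schwarz on the part where $|\psi_i|>\eps$. The right side is then at least
\[
-Cv\eps\sum_i\eta_i-Cv\eps\Big(\sum_i\eta_i\Big)^{1/2}\geq-C\eps.\qedhere
\]
\end{proof}

For the rest of this section $0<p<1$, $n\geq2$, and $X$ is a standard normal vector in $\R^n$. Define
\begin{equation}\label{h}
h(x)=\int_0^{|x|}ps^{p-1}T(s)^{-r}ds.
\end{equation}
For $y>0$ let $\ell_y$ be the affine function minimizing $\int_0^y(h-\ell)^2d\gamma_1$.

\begin{lemma}\label{projection}
Let $0\leq r\leq1/2$. Then $h\in L_2(\gamma_1)$. If $r>0$ there is a unique $y\in(0,\infty)$ with $\ell_y(y)=h(y)$; if $r=0$ put $y=\infty$. The convex part of $h$ is
\[
\phi(x)=\begin{cases}\ell_y(|x|),&|x|\leq y,\\ h(x),&|x|>y,\end{cases}
\]
the slope of $\ell_y$ is positive, and $0<\Var\phi(Z)<\Var h(Z)$.
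\end{lemma}

\begin{proof}
By (\ref{hazard}), $h'(s)\leq Cs^{p-1/2}e^{s^2/4}$ for $s\geq1$. Hence $h(s)^2e^{-s^2/2}\leq Cs^{2p-3}$ for $s\geq1$, which is integrable because $p<1$.

For any $y\in(0,\infty]$, the non-zero function $h-\ell_y$ is orthogonal on $(0,y)$ to all affine functions, so it changes sign at two points $z_1<z_2$ of $(0,y)$. If $h$ is strictly concave on $(0,y)$, it follows that
\begin{equation}\label{signs}
h-\ell_y\text{ has signs }-,+,-\text{ on }(0,z_1),\ (z_1,z_2),\ (z_2,y).
\end{equation}
This covers $r=0$. For any $r$ and $y$, the slope $b$ of $\ell_y$ equals $h'(s_1)>0$ for some $s_1\in(z_1,z_2)$.

Now let $r>0$. The function $(\ln h')'(s)=-(1-p)/s-rT'(s)/T(s)$ increases strictly from $-\infty$ to $\infty$, so $h'$ first decreases strictly and then increases strictly. For small $y$, concavity gives $h(y)<\ell_y(y)$. For large $y$ the reverse holds, since the coefficients of $\ell_y$ converge while $h(y)/y\to\infty$. By continuity there is $y$ with $h(y)=\ell_y(y)$. For any such $y$ we also have $h'(s_2)=b$ for some $s_2\in(z_2,y)$, and so $h'-b$ has signs $+,-,+$ on $(0,s_1)$, $(s_1,s_2)$, $(s_2,\infty)$. This gives (\ref{signs}) again. It also shows that $h'$ is increasing and larger than $b$ on $[y,\infty)$, so $\phi$ is convex.

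It remains to check (\ref{cone}) for $\psi=h-\phi$. Orthogonality to $\phi$ follows from the definition of $\ell_y$. Given $v\in\mathcal C$, which we may take to be even, let $\ell$ be the affine function that agrees with $v$ at $z_1$ and $z_2$. By (\ref{signs}), $(v-\ell)\psi\leq0$ on $(0,y)$, so $\int v\psi\,d\gamma_1=2\int_0^y(v-\ell)\psi\,d\gamma_1\leq0$. The convex part is unique and $\psi$ has support $[-y,y]$, so $y$ is unique. Finally, $\phi$ is not constant and $\psi\neq0$, which gives the variance inequalities.
\end{proof}

Let $\Omega(k)=\sum_{i=1}^ki^{-r}$ and $M(x)=\sum_{i=1}^ni^{-r}x_{[i]}$, which is a norm. Let $N(s)$ be the number of $i$ with $|X_i|>s$, and $N_1(s)$ the number of such $i\geq2$. Both $f(X)$ and $M(X)$ have the form
\begin{equation}\label{layer}
G(X)=\int_0^\infty\kappa(s)\,\Omega(N(s))\,ds,
\end{equation}
with $\kappa(s)=ps^{p-1}$ and $\kappa(s)=1$ respectively. For such $G$,
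\begin{equation}\label{increment}
G(X)-G(0,X_2,\ldots,X_n)=\int_0^{|X_1|}\kappa(s)\,(1+N_1(s))^{-r}ds.
\end{equation}
The variable $N_1(s)$ is binomial and independent of $X_1$, and direct summation gives
\begin{equation}\label{binomial}
\E\frac1{1+N_1(s)}\leq\frac1{nT(s)},\qquad
\E\frac1{(1+N_1(s))(2+N_1(s))}\leq\frac1{(nT(s))^2}.
\end{equation}

\begin{lemma}\label{linear}
If $0\leq r\leq1/2$ then, as $n\to\infty$,
\[
\Var\Big(n^{r-1/2}f(X)-n^{-1/2}\sum_{i=1}^nh(X_i)\Big)\to0.
\]
\end{lemma}

\begin{proof}
Put $U(s)=nT(s)/(1+N_1(s))$. By (\ref{ES}), (\ref{increment}) and Minkowski's inequality conditional on $X_1$, the variance is at most
\[
\E\Big(\int_0^{|X_1|}h'(s)\,\|U(s)^r-1\|_2\,ds\Big)^2.
\]
Since $r\leq1/2$ and $\E U\leq1$, we have $\|U^r-1\|_2^2\leq\E|U-1|\leq2\E(1-U)_+$. This is at most $2$, and tends to $0$ for each $s$ by the law of large numbers. As $h\in L_2(\gamma_1)$, dominated convergence applies first to the integral and then to the expectation.
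\end{proof}

For $r>1/2$ the fluctuations of $f$ come from the largest coordinates.

\begin{lemma}\label{extreme}
Let $r>1/2$. Define $\beta$ by $T(\beta)=1/n$, so that $\beta\sim\sqrt{2\ln n}$, and let $\lambda=p\beta^{p-1}$. Then $\lambda M(X)$ has a density bounded by $C\beta^{2-p}$, and
\[
\sd f(X)\leq C\beta^{p-2},\qquad\sd\left(f(X)-\lambda M(X)\right)\leq C\beta^{p-4}.
\]
If $r>1$ then also $\E\sum_{i=1}^ni^{-r}(X_{[i]}-\beta)^2\leq C\beta^{-2}$.
\end{lemma}

\begin{proof}
Given $X_{[2]},\ldots,X_{[n]}$, the variable $X_{[1]}$ has density $-T'(s)/T(X_{[2]})$ on $s>X_{[2]}$, which is at most $1+X_{[2]}$ by (\ref{hazard}). So the density of $M(X)$ is at most $1+\E X_{[2]}\leq C\beta$, which proves the first claim.

Integrating (\ref{hazard}) between $s$ and $\beta$ gives
\begin{equation}\label{decay}
|\ln(nT(s))|\geq\beta|s-\beta|/2.
\end{equation}
Let $r'=\min\{r,1\}$. By (\ref{binomial}) and Jensen's inequality, $\|(1+N_1)^{-r}\|_2\leq\min\{1,C(nT)^{-r'}\}$. For $G$ as in (\ref{layer}), we now use (\ref{ES}), (\ref{increment}), Minkowski's inequality and (\ref{decay}) to get
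\[
\sd G(X)\leq C\int_0^\infty|\kappa|\min\{(nT)^{1/2},(nT)^{1/2-r'}\}\,ds
\leq C\int_0^\infty|\kappa(s)|e^{-c\beta|s-\beta|}ds.
\]
Apply this to $\kappa=ps^{p-1}$ and to $\kappa=ps^{p-1}-\lambda$. For $s\geq\beta/2$ these are bounded in absolute value by $C\beta^{p-1}$ and $C\beta^{p-2}|s-\beta|$ respectively, while $s<\beta/2$ contributes at most $C\beta^pe^{-c\beta^2}$. This proves both bounds on standard deviations.

The sum in the last claim equals
\[
2\int_\beta^\infty(s-\beta)\,\Omega(N(s))\,ds+2\int_0^\beta(\beta-s)\left(\Omega(n)-\Omega(N(s))\right)ds.
\]
Here $\E\Omega(N)\leq nT$. For $r>1$, (\ref{binomial}) gives $\E(\Omega(n)-\Omega(N))\leq C\E(1+N_1)^{1-r}\leq C(nT)^{-\min\{r-1,1\}}$. By (\ref{decay}) the expectation of the sum is at most $C\int_0^\infty|s-\beta|e^{-c\beta|s-\beta|}ds\leq C\beta^{-2}$.
\end{proof}

\section{Statement and proof of the main results}

For $0<\rho<1$ and $t\in\R$ set
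\[
D(\rho,t)=\E\,\Phi\left(-\frac{|t-\rho Z|}{\sqrt{1-\rho^2}}\right)>0.
\]
This is the $\gamma_2$-measure of the symmetric difference of the half-planes $\{\rho z_1\leq t\}$ and $\{\rho z_1+\sqrt{1-\rho^2}z_2\leq t\}$. In particular $D(\rho,0)=\pi^{-1}\arccos\rho$.

\begin{theorem}\label{general}
Let $X$ have law $\mu=\mu_1\otimes\cdots\otimes\mu_n$, where each $\mu_i$ has a log-concave density on $\R$. Let $h_i\in L_2(\mu_i)$ have mean zero, with $\sum\int h_i^2d\mu_i=1$, and let $\phi_i$ and $\psi_i$ be their convex parts and residuals. Put
\[
Y_i=(\phi_i(X_i),\psi_i(X_i)),\qquad(A,B)=\sum_{i=1}^nY_i,\qquad\sigma=\|B\|_2,
\]
and let $\eps>0$ satisfy
\begin{equation}\label{lindeberg}
\sum_{i=1}^n\E|Y_i|^21_{\{|Y_i|>\eps\}}\leq\eps^2.
\end{equation}

\textbf{(a)} For every convex $K\subseteq\R^n$ and every $t\in\R$,
\[
\PP\{X\in K,\ A+B\leq t\}\leq\PP\{X\in K,\ A+\sigma Z\leq t\}+C\eps^{1/10}.
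\]

\textbf{(b)} Fix $t$, and let $E=\{x:\sum h_i(x_i)\leq t\}$ and $K^*=\{x:\sum\phi_i(x_i)\leq t\}$. Along any sequence of such systems with $\eps\to0$ and $\|A\|_2\to\rho\in(0,1)$,
\[
d_\mu(E)\to D(\rho,t).
\]
A sequence of convex sets $K$ satisfies $\mu(E\triangle K)\to D(\rho,t)$ if and only if $\mu(K\triangle K^*)\to0$.
\end{theorem}

\begin{proof}
\textbf{(a)} Put $\delta=\eps^{1/10}$. We may assume that $\delta\leq1/2$. Let $\chi:\R\to[0,1]$ be smooth and non-increasing, equal to $1$ on $(-\infty,t]$ and to $0$ on $[t+\delta,\infty)$, with $|\chi^{(j)}|\leq C\delta^{-j}$ for $j\leq3$. Define
\[
w(a,b)=-\int_0^1\E\chi'\big(a+\tau b+\sqrt{1-\tau^2}\,\sigma Z\big)\,d\tau.
\]
Then $0\leq w\leq C\delta^{-1}$, and the first and second derivatives of $w$ are bounded by $C\delta^{-2}$ and $C\delta^{-3}$. By Gaussian integration by parts, the $\tau$-derivative of $\E\chi(a+\tau b+\sqrt{1-\tau^2}\sigma Z)$ is $b\,\E\chi'-\tau\sigma^2\E\chi''$, with $\chi'$ and $\chi''$ taken at the same point. Integrating over $\tau$,
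\begin{equation}\label{stein}
\E\chi(a+\sigma Z)-\chi(a+b)=b\,w(a,b)-\sigma^2\partial_2w(a,b).
\end{equation}

By (\ref{cone}), the $Y_i$ are centred, $\sum\E|Y_i|^2=1$ and $\E AB=0$. Let $\bar Y_i$ be $Y_i1_{\{|Y_i|\leq\eps\}}$ minus its mean. For $J\subseteq\{1,\ldots,n\}$ write $S_J=(A_J,B_J)=\sum_{i\in J}\bar Y_i$, and write $S=(\bar A,\bar B)$ for the full sum. By (\ref{lindeberg}),
\begin{equation}\label{truncation}
\Big\|S_J-\sum_{i\in J}Y_i\Big\|_2\leq\eps.
\end{equation}
Since $\E|\bar Y_i|^2\leq\eps^2\leq\delta^8$, we can partition $\{1,\ldots,n\}$ into at most $2\delta^{-8}$ blocks $J$, each with $\E|S_J|^2\leq2\delta^8$. Since $|\bar Y_i|\leq2\eps$,
\begin{equation}\label{fourth}
\E|S_J|^4\leq3\left(\E|S_J|^2\right)^2+4\eps^2\E|S_J|^2\leq C\delta^{16}.
\end{equation}

Fix a block $J$ and condition on $(X_i)_{i\notin J}$. The corresponding section of $K$ is convex, so by Lemma \ref{polar} and (\ref{truncation}) the conditional expectation of $1_K(X)B_J$ is at least $-C\eps$. The factor $w(S-S_J)$ is determined by the conditioning and lies in $[0,C\delta^{-1}]$. Summing over the blocks,
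\begin{equation}\label{blocks}
\sum_J\E\left(1_K(X)B_J\,w(S-S_J)\right)\geq-C\eps\delta^{-9}=-C\delta.
\end{equation}
Expand $w(S-S_J)$ to first order about $S$. By (\ref{fourth}) the total error is at most $C\delta^{-3}\sum_J\E|S_J|^3\leq C\delta$. With $V=\sum_JB_JS_J$, (\ref{blocks}) becomes
\begin{equation}\label{expanded}
\E\left(1_K(X)\left[\bar Bw(S)-\langle\nabla w(S),V\rangle\right]\right)\geq-C\delta.
\end{equation}
The blocks are independent, so $\E|V-\E V|^2\leq\sum_J\E|S_J|^4\leq C\delta^8$. Moreover $\E V=\E(\bar BS)$, which by (\ref{truncation}) is within $2\eps$ of $(\E AB,\E B^2)=(0,\sigma^2)$. We may therefore replace $V$ by $(0,\sigma^2)$ in (\ref{expanded}) at a cost of $C\delta^2$. By (\ref{stein}),
\[
\E\left(1_K(X)\chi(\bar A+\bar B)\right)\leq\E\left(1_K(X)\chi(\bar A+\sigma Z)\right)+C\delta.
\]
Removing the bars costs at most $C\eps/\delta$, and so
\[
\PP\{X\in K,\ A+B\leq t\}\leq\PP\{X\in K,\ A+\sigma Z\leq t+\delta\}+C\delta.
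\]

It remains to show that $\PP\{t<A+\sigma Z\leq t+\delta\}\leq C\delta$. The variable $\bar A+\sigma Z$ has standard deviation at least $1-\eps$, the third absolute moments of the terms of $\bar A$ sum to at most $2\eps$, and $\sigma Z$ can be split into arbitrarily small independent terms. The Berry--Esseen theorem \cite{CGS} gives $\PP\{|\bar A+\sigma Z-t|\leq2\delta\}\leq C\delta$. Since $\PP\{|A-\bar A|>\delta\}\leq\eps^2/\delta^2$, we are done.

\textbf{(b)} Let $q(a)=\Phi((t-a)/\sigma)$. By (a), uniformly over convex $K$,
\begin{align*}
\mu(E\triangle K)&=\mu(E)+\mu(K)-2\mu(E\cap K)\\
&\geq\mu(E)+\E\left(1_K(X)(1-2q(A))\right)-o(1).
\end{align*}
By Lindeberg's central limit theorem, $(A,B)$ converges in law to a pair of independent centred normal variables with variances $\rho^2$ and $1-\rho^2$. So for the convex set $K=K^*$ the inequality is an equality up to $o(1)$, and $\mu(E\triangle K^*)\to D(\rho,t)$. Now $1-2q(A)\leq0$ precisely when $X\in K^*$. Subtracting the two relations gives
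\[
\mu(E\triangle K)\geq D(\rho,t)+\E\left(1_{K\triangle K^*}(X)\,|1-2q(A)|\right)-o(1).
\]
This identifies the limit of $d_\mu(E)$. The limit law of $|1-2q(A)|$ has no atom at $0$, so the expectation on the right tends to $0$ only if $\mu(K\triangle K^*)\to0$. The converse implication is the triangle inequality.
\end{proof}

\begin{theorem}\label{lorentz}
Fix $0<p<1$, $r\geq0$ and $0<\alpha<1$. Let $E_n=\{x\in\R^n:f(x)\leq R_n\}$, with $f$ as in (\ref{f}) and $\gamma_n(E_n)=\alpha$, and let $n\to\infty$.

\textbf{Case I:} Suppose $r\leq1/2$. With $h$ as in (\ref{h}) and $\phi$ as in Lemma \ref{projection}, set $\rho=\sd\phi(Z)/\sd h(Z)$, $t=\Phi^{-1}(\alpha)$ and
\[
K_n^*=\Big\{x\in\R^n:\sum_{i=1}^n\phi(x_i)\leq n\E h(Z)+t\sqrt n\,\sd h(Z)\Big\}.
\]
Then $d_{\gamma_n}(E_n)\to D(\rho,t)>0$. Convex sets $K_n$ satisfy $\gamma_n(E_n\triangle K_n)\to D(\rho,t)$ if and only if $\gamma_n(K_n\triangle K_n^*)\to0$.

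\textbf{Case II:} If $r>1/2$, some sub-level set $K_n$ of the norm $M(x)=\sum i^{-r}x_{[i]}$ satisfies $\gamma_n(E_n\triangle K_n)\leq C(\ln n)^{-2/3}$.

\textbf{Case III:} If $r>1$, some sub-level set $K_n$ of $M$ satisfies $K_n\subseteq E_n$ and $\gamma_n(E_n\setminus K_n)\leq C(\ln n)^{-1/2}$.

\textbf{Case IV:} If $r\leq1$, then $\sup\{\gamma_n(K):K\subseteq E_n\text{ convex}\}\to0$. If $r<1$, this supremum is at most $2e^{-cn}$ for large $n$.
\end{theorem}

\begin{proof}
\textbf{Case I:} Put $h_i=(h-\E h(Z))/(\sqrt n\,\sd h(Z))$. By Lemma \ref{linear}, an increasing affine function of $f(X)$ differs from $\sum h_i(X_i)$ by a variable that tends to $0$ in $L_2$. Since $\sum h_i(X_i)$ is asymptotically standard normal and $\gamma_n(E_n)=\Phi(t)$,
\[
\gamma_n\Big(E_n\triangle\Big\{x:\sum h_i(x_i)\leq t\Big\}\Big)\to0.
\]
The convex part of $h_i$ is $(\phi-\E h(Z))/(\sqrt n\,\sd h(Z))$. The vectors $\sqrt nY_i$ have a fixed square integrable law, so (\ref{lindeberg}) holds with some $\eps=\eps_n\to0$. By Lemma \ref{projection}, $0<\rho<1$. Now apply Theorem \ref{general}(b).

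\textbf{Case II:} With $\beta,\lambda$ as in Lemma \ref{extreme}, take
\[
K_n=\{x:\lambda M(x)+\E(f(X)-\lambda M(X))\leq R_n\}.
\]
Let $\tau>0$. If $X\in E_n\triangle K_n$, then either $f(X)-\lambda M(X)$ is more than $\tau$ from its mean, or $\lambda M(X)$ lies in a fixed interval of length $2\tau$. By Lemma \ref{extreme} and Chebyshev's inequality,
\[
\gamma_n(E_n\triangle K_n)\leq C\beta^{2p-8}\tau^{-2}+C\beta^{2-p}\tau.
\]
The choice $\tau=\beta^{p-10/3}$ gives $C\beta^{-4/3}$.

\textbf{Case III:} We replace $s^p$ by its tangent at $\beta$. For $u\geq0$ we have $0\leq1+p(u-1)-u^p\leq C(u-1)^2$, so $\Delta=\lambda M+(1-p)\beta^p\Omega(n)-f$ satisfies
\[
0\leq\Delta(x)\leq C\beta^{p-2}\sum_{i=1}^ni^{-r}(x_{[i]}-\beta)^2.
\]
Thus $K_n=\{f+\Delta\leq R_n\}$ is a sub-level set of $M$ contained in $E_n$, and $\E\Delta(X)\leq C\beta^{p-4}$ by Lemma \ref{extreme}. Arguing as in Case II with Markov's inequality,
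\[
\gamma_n(E_n\setminus K_n)\leq C\beta^{p-4}\tau^{-1}+C\beta^{2-p}\tau.
\]
The choice $\tau=\beta^{p-3}$ gives $C\beta^{-1}$.

\textbf{Case IV:} We show that averaging the small coordinates takes a typical point out of $E_n$. For $a>0$ let $m$ and $m_p$ be the conditional means of $|Z|$ and $|Z|^p$ given $|Z|\leq a$. As $a\to0$ we have $T(a)\to1$ and $m_p/m^p\to2^p/(1+p)<1$. Fix $a$ such that
\[
4\theta:=(1-T(a))\left(m^p-T(a)^{-r}m_p\right)>0.
\]
For $x\in\R^n$ let $J=\{i:|x_i|\leq a\}$ and $k=|J|$. Call $x$ \emph{typical} if $k<n$ and
\begin{equation}\label{typical}
\frac{k\,m^p}{n^r}-\frac{\sum_{i\in J}|x_i|^p}{(n-k)^r}\geq3\theta n^{1-r},\qquad f(x)\geq R_n-\theta n^{1-r}.
\end{equation}
By Hoeffding's inequality, applied to $k$ and to $\sum_{i\in J}|X_i|^p$, the first condition (with $k<n$) fails with probability at most $Ce^{-cn}$.

For the second condition, Lemmas \ref{linear} and \ref{extreme} give $\sd f(X)=o(n^{1-r})$. By Chebyshev's inequality, $R_n=\E f(X)+o(n^{1-r})$ and the condition fails with probability $o(1)$. When $r<1$ this can be improved, using $j^{1-r}-1\leq(1-r)\Omega(j)\leq j^{1-r}$. For $\xi\geq0$ put
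\[
L(\xi)=\frac1{1-r}\int_0^\infty ps^{p-1}(T(s)-\xi)_+^{1-r}ds,
\]
and fix $\xi>0$ with $L(\xi)\geq L(0)-\theta/2$. By (\ref{layer}) and Jensen's inequality, $\E f(X)\leq L(0)n^{1-r}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, with probability at least $1-2e^{-2n\xi^2}$ we have $N(s)\geq n(T(s)-\xi)$ for all $s$, and then $f(X)\geq(L(\xi)-o(1))n^{1-r}$. So for $r<1$ the second condition also fails with probability at most $Ce^{-cn}$.

If $r=1$ let $\eta\in(0,1)$ be arbitrary and fixed, and if $r<1$ let $\eta=e^{-cn}$ with $c$ small enough. For large $n$, $X$ is typical with probability at least $1-\eta$, and
\begin{equation}\label{eta}
a\,m^{p-1}\sqrt{n\ln(1/\eta)}\leq\theta n.
\end{equation}
Suppose that $K\subseteq E_n$ is convex with $\gamma_n(K)>2\eta$. Condition on $J$, on $(X_i)_{i\notin J}$ and on the signs of all coordinates. This confines $X$ to a $k$-dimensional cube $Q$, on which the $|X_i|$, $i\in J$, are independent, take values in $[0,a]$ and have mean $m$. For some such $Q$, the typical points of $K$ have conditional probability more than $\eta$. Let $x$ be one of these points, and let $y\in K\cap Q$ be the barycentre of the conditional law restricted to $K$.

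Signs are constant on $Q$, so Jensen's inequality and Hoeffding's lemma give, for all $v\in\R^J$,
\[
\exp\Big(\sum_{i\in J}v_i(|y_i|-m)\Big)\leq\eta^{-1}\exp\left(a^2|v|^2/8\right).
\]
Taking $v_i=4(|y_i|-m)/a^2$ shows that $\sum_{i\in J}(|y_i|-m)^2\leq a^2\ln(1/\eta)$. Since $|s^p-m^p|\leq m^{p-1}|s-m|$ for $s\geq0$, Cauchy--Schwarz and (\ref{eta}) yield $\sum_{i\in J}|y_i|^p\geq km^p-\theta n$. The points $x$ and $y$ agree outside $J$, and in both of them the coordinates in $J$ receive the last $k$ weights, which lie between $n^{-r}$ and $(n-k)^{-r}$. By (\ref{typical}),
\[
f(y)\geq f(x)+\frac{\sum_{i\in J}|y_i|^p}{n^r}-\frac{\sum_{i\in J}|x_i|^p}{(n-k)^r}\geq f(x)+2\theta n^{1-r}>R_n.
\]
This contradicts $y\in E_n$. Hence $\gamma_n(K)\leq2\eta$.
\end{proof}

\section{Simplified formulas and sharpness}

In some cases the constant $\rho$ can be written in closed form.

\begin{remark}
Let $F$ be increasing and strictly concave on $(0,\infty)$, with $\E F(|Z|)^2<\infty$. The proof of Lemma \ref{projection} for $r=0$ shows that the convex part of $F(|x|)$ is $a+b|x|$ with $b>0$. By Theorem \ref{general}(b), if $\{\sum F(|x_i|)\leq R_n\}$ has Gaussian measure $1/2$, then its nearest convex set is asymptotically a cross-polytope, and its distance to convexity tends to
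\[
\pi^{-1}\arccos\operatorname{Corr}\left(F(|Z|),|Z|\right).
\]
For the $\ell_{1/2}^n$ ball this is about $0.079$. For $F=\ln$ we have $\Var\ln|Z|=\pi^2/8$ and $\operatorname{Cov}(\ln|Z|,|Z|)=\sqrt{2/\pi}\,\ln2$, so the limit for $\{|x_1\cdots x_n|\leq R_n\}$ is
\[
\frac1\pi\arccos\frac{4\ln2}{\pi\sqrt{\pi-2}}\approx0.191.
\]
\end{remark}

\begin{remark}\label{quadrics}
Let $Q_n$ be symmetric $n\times n$ matrices with positive parts $Q_n^+$. Suppose that $\|Q_n\|_{\mathrm{op}}/\|Q_n\|_{\mathrm{HS}}\to0$ and $\|Q_n^+\|_{\mathrm{HS}}/\|Q_n\|_{\mathrm{HS}}\to\rho\in(0,1)$. Then
\[
d_{\gamma_n}\left(\{x:\langle Q_nx,x\rangle\leq\operatorname{tr}Q_n\}\right)\to\pi^{-1}\arccos\rho,
\]
and the limit is attained by $\{\langle Q_n^+x,x\rangle\leq\operatorname{tr}Q_n^+\}$. Indeed, after diagonalizing, each $h_i$ is a multiple of $x^2-1$, and the condition on the operator norm gives (\ref{lindeberg}) with $\eps\to0$. The function $x^2-1$ is its own convex part. The function $1-x^2$ is orthogonal to affine functions and has signs $-,+,-$, so its convex part is $0$.
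\end{remark}

\begin{remark}
Let $0<r\leq1/2$. The typical size of $X_{[i]}$ is the solution $s$ of $T(s)=i/n$. For $i\leq cn$, Lemma \ref{projection} gives $\phi'(s)=ps^{p-1}(n/i)^r$, which is of order $n^ri^{-r}(\ln(n/i))^{(p-1)/2}$. Apart from the factor $n^r$, this is the order of the coefficients of the norm obtained by H\"older's inequality in Case II of the main theorem of \cite{Fr}, when the deviation parameter there is bounded.
\end{remark}

\begin{remark}
In the setting of Theorem \ref{general}(b), the central limit theorem shows that (a) is asymptotically an equality for $K=\{\sum\phi_i(x_i)\leq s\}$, for every fixed $s$. Some condition like (\ref{lindeberg}) is needed: in dimension one the sub-level sets of $|x|^{1/2}$ are convex, although the residual is not zero. We do not claim that the exponent $1/10$, or the rates in Cases II and III, are optimal.
\end{remark}

\end{document}
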